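# Proportional Graph Sampling Is All or Nothing in the Sparse Two-Cluster Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Cloninger use random Laplacian columns to select a coreset intended to represent each cluster in proportion to its size, without knowing the clusters. We locate the threshold at which any method can do this better than uniform sampling. The setting is the symmetric two-cluster stochastic block model with independent labels, edge probabilities $p>q$, coreset size $T=o(n)$, and average degree $d$ at most polylogarithmic in $n/T$. Suppose a random fraction $\rho$ of the columns is read, and let $\lambda$ be the Kesten–Stigum signal-to-noise ratio. If $\rho\lambda+\rho(1-\rho)\lambda^2$ is bounded below one, no rule improves the expected balance error of uniform sampling by any constant factor. If this quantity and $p/q$ both exceed one by a constant, and $T\to\infty$, some rule improves it by an unbounded factor. For $d=o(\log(n/T))$ and $p/q$ bounded away from one, we also bound the possible improvement, with a matching exponent under further conditions. In particular, growing degree and $q=o(p)$ do not suffice for proportional cluster counts, even when the whole graph is known.

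## 1. Introduction

When a quantity can be measured at only a few nodes of a network, the chosen nodes should represent the whole. If the network has clusters, each should receive its share of the sample. A uniform sample of $T$ nodes misses these shares by about $\sqrt T$ nodes. A stratified sample misses them only by rounding, but it needs the cluster labels.

Shen and Cloninger (2026) aim for the benefit of stratification without the labels. Their Greedy Graph Coreset Selection (GGCS) reads random columns of the Laplacian and keeps those most nearly orthogonal to a running residual. In a block model with growing, balanced degrees and weak inter-cluster connections, they show that the expected score, for a fixed previously selected set, favors the most underrepresented cluster. Their bound for mean estimation then takes the imbalance of the coreset as an input. This leaves open how small that imbalance can be made, by GGCS or by anything else.

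The closest earlier limits concern recovery of the clusters. With two clusters and constant degree, a partition correlated with the truth can be found exactly above the Kesten–Stigum threshold (Mossel et al., 2015, 2018; Massoulié, 2014). Florescu and Perkins (2016) prove a bipartite analogue. Under limited graph access, Chiplunkar et al. (2018) bound the query cost of testing clusterability, and Basu et al. (2026) study exact recovery.

These results do not limit proportional sampling. Impossibility of recovery concerns a typical pair of nodes, whereas a sampler picks its $o(n)$ nodes after seeing the graph and needs only their labels to cancel. The two tasks really can differ. If $p<q$, the ends of a random edge lie in different clusters with probability about $q/(p+q)>1/2$, even when recovery is impossible. We prove that the assortative model has no such shortcut.

Our contributions concern two symmetric clusters with $p>q$, $T=o(n)$, and $1\le d\le\operatorname{polylog}(n/T)$.

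- Below an explicit threshold, uniform sampling is asymptotically optimal, including its constant, among all rules that read a given number of random columns.
- Above the same threshold, if $T\to\infty$ and $p/q$ is bounded away from one, a voting rule has a vanishing fraction of the error of uniform sampling. When $d\to\infty$ and $q=o(p)$, the threshold is $(1+o(1))n/d^2$ columns.
- For $d=o(\log(n/T))$ and $p/q$ bounded away from one, we prove an error lower bound that holds with full access to the graph. In a family of models with $d\to\infty$ and $q=o(p)$, it gives the exact exponent of the best imbalance.

**Organization.** Section 2 sets up the model and recalls three correlation inequalities. Section 3 describes the voting rule. Section 4 states the main theorems, and Section 5 applies them to the regime studied for GGCS. Section 6 lists open questions. The proofs are in Appendix B.

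## 2. Preliminaries

### 2.1 Block Model, Column Access and Balance Error

The nodes $V=\{1,\dots,n\}$ carry independent uniform labels $\sigma_v\in\{\pm1\}$. Given the labels, edges appear independently, with probability $p$ between equal labels and $q$ otherwise, where $0<q<p$.

A *rule* knows $n,p,q$ and sees the Laplacian columns indexed by a set $\mathcal C$ of $\rho n$ nodes, chosen independently of the labels and edges. Equivalently, it sees the graph $H$ of all edges with an end in $\mathcal C$. It may randomize and compute without limit. It outputs a set $S$ of $T$ distinct nodes, whose columns need not have been read. GGCS with batch size $s$ is a rule with $\rho n=\min(n,sT)$. The case $\rho=1$ covers every algorithm, including those that choose columns adaptively.

We write
$$d=\frac{n(p+q)}2,\quad \theta=\frac{p-q}{p+q},\quad \lambda=d\theta^2,\quad \Lambda=\rho\lambda+\rho(1-\rho)\lambda^2,\quad N=\frac nT .$$
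For $X\subseteq V$, let $M_X=\sum_{v\in X}\sigma_v$ and $\bar\sigma_X=M_X/|X|$. Suppose the first cluster has $n_1$ nodes, of which $m_1$ lie in $S$. The *cluster balance error* of Shen and Cloninger is then
$$\mathcal B(S)=\Big|\frac{m_1}T-\frac{n_1}n\Big|=\frac12\,|\bar\sigma_S-\bar\sigma_V| .$$
It is also the mean estimation error for the indicator of a cluster.

Let $u_T\asymp\sqrt T$ be the expected absolute value of a sum of $T$ independent uniform signs. Since $\mathbb E|\bar\sigma_V|\le n^{-1/2}$, uniform sampling with $T=o(n)$ has expected error
$$\mathcal B_{\rm unif}=(1+o(1))\frac{u_T}{2T}.\tag{1}$$

### 2.2 Ferromagnetic Ising Measures

A *ferromagnet* on a finite graph is a law on signs proportional to $\exp(\beta\sum_{u\sim v}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$, with $\beta\ge0$ and fields $h_v\in[-\infty,\infty]$. An infinite field pins a spin, so conditioning on some spins gives another ferromagnet. Let $\Sigma(v,w)$ be the expectation of $\sigma_v\sigma_w$ when all fields vanish. Let $P_\ell(v,w)$ count the self-avoiding paths of length $\ell$ from $v$ to $w$.

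**Lemma 1 (Known Correlation Inequalities).** The following hold for every ferromagnet.

1. (Fortuin et al., 1971.) Increasing functions of the spins are nonnegatively correlated. Hence, for unpinned $w$, the laws given $\sigma_w=1$ and given $\sigma_w=-1$ have a monotone coupling.
2. (Ding et al., 2023, Theorem 1.1 and Corollary 1.3.) For unpinned $w$, $\mathbb E[\sigma_v\mid\sigma_w=1]-\mathbb E[\sigma_v\mid\sigma_w=-1]\le2\Sigma(v,w)$. Also, $\operatorname{Cov}(\sigma_v,\sigma_w)\le\Sigma(v,w)$.
3. (Fisher, 1967.) Entrywise, $0\le\Sigma\le\sum_{\ell\ge0}(\tanh\beta)^\ell P_\ell$.

## 3. Coreset Selection by Unanimous Vote

### 3.1 The Rule

The following rule, with an integer parameter $k\ge1$, shows that our lower bounds are sharp.

1. Split $V$ into $V_0,V_1,V_2,V_3$ without looking at the edges. Each of $V_1,V_2,V_3$ gets a small constant fraction $\iota$ of $\mathcal C$ and of $V\setminus\mathcal C$. Round so that $\mathcal C_0=\mathcal C\cap V_0$ has even size.
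2. Using $H[V_0\cup V_1]$, bisect $\mathcal C_0$ into sets $W_+,W_-$ correlated with the clusters (Lemma 10).
3. Replace $W_\pm$ by a new pair of disjoint, equal-size subsets of $\mathcal C\setminus V_3$. Theorem 2 uses random subsets. Theorem 3 uses purer sets drawn from $V_2$ (Appendix B.7).
4. Call $v\in V_3$ a *$\pm$candidate* if it has exactly $k$ neighbors in $W_\pm$ and none in $W_\mp$.
5. Output the first $\lceil T/2\rceil$ $+$candidates and the first $\lfloor T/2\rfloor$ $-$candidates. If there are too few, *fall back* to a uniform sample.

Refining a rough partition on held-out nodes is a standard idea; see Mossel et al. (2016). Here the equal sizes of $W_+$ and $W_-$ matter. They make the two kinds of candidates almost equally unreliable, so the biases cancel.

### 3.2 Computational Cost

Step 2 uses exhaustive search, so our upper bounds are information-theoretic in general. The other steps take polynomial time.

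## 4. Theoretical Analysis

All results use Assumptions 1–2 of Appendix A: the model of Section 2.1, with $N\to\infty$ and $1\le d\le(\log N)^{O(1)}$. Throughout, $\varepsilon\in(0,1/2]$ is fixed.

### 4.1 The Threshold for Beating Uniform Sampling

**Theorem 2 (All or Nothing).** Under Assumptions 1–2:

(a) If $\Lambda\le1-\varepsilon$, every rule satisfies $\mathbb E\,\mathcal B(S)\ge(1-o(1))\,\mathcal B_{\rm unif}$.

(b) If $\Lambda\ge1+\varepsilon$, $\theta\ge\varepsilon$ and $T\to\infty$, some rule satisfies $\mathbb E\,\mathcal B(S)=o(\mathcal B_{\rm unif})$.

For $\rho=1$, the threshold is the Kesten–Stigum threshold $\lambda=1$. Part (a) allows bounded $T$. With $T=2$, it says that no rule can find even one pair of nodes that lie in different clusters with probability $1/2+\Omega(1)$.

To prove (a), we reveal all labels outside small balls around the selected nodes. The remaining posterior is a ferromagnet, in which labels cancel no better than independent ones, multiplied by a balancing factor that comes from the absent edges. We show that this factor is negligible, and that the revealed labels say almost nothing about the selected ones, whichever set the rule picked. Both facts follow from one bound on path counts that holds for all choices simultaneously.

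### 4.2 The Size of the Improvement

For $d=o(\log N)$, define
$$k_*=\frac{\log N}{\log\big((\log N)/d\big)},\qquad \gamma=\Big(\frac qp\Big)^{k_*}.$$

**Theorem 3 (Optimal Balance Error).** Under Assumptions 1–2, let $d=o(\log N)$ and $\theta\ge\varepsilon$. Fix $\eta\in(0,1/2)$.

(a) If $T\gamma^{1+\eta}\ge1$, every rule, even with $\rho=1$, satisfies with high probability
$$\mathcal B(S)\ge\sqrt{\gamma^{1+\eta}/T}.$$

(b) If $\rho\ge\varepsilon$, $\Lambda\ge1+\varepsilon$ and $\log(p/q)=O(\sqrt d)$, some rule satisfies
$$\mathcal B(S)=O_{\mathbb P}\Big(\sqrt{\gamma^{1-\eta}/T}+\frac1T+\frac{N^\eta}{\sqrt n}\Big).$$

For example, fix $np$, $nq$ and $\rho$ with $\Lambda>1$, and let $n^{\Omega(1)}\le T=o(n)$. The last two terms in (b) are negligible, so the best error attainable with high probability is
$$T^{-1/2}\exp\Big(-\big(\tfrac12+o(1)\big)\log\frac pq\cdot\frac{\log N}{\log\log N}\Big).$$
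The gain over uniform sampling is unbounded, but the exponent $1/2$ cannot be improved.

## 5. Consequences for Greedy Sampling

Shen and Cloninger assume $q=o(p)$ and a common intra-cluster degree tending to infinity. Our model meets these conditions when $q=o(p)$ and $d\to\infty$, up to the relative fluctuation $O_{\mathbb P}(n^{-1/2})$ of the cluster sizes. Assumption 2 includes their sparse regime $d=\Theta(\log n)$ whenever $T\le n^{1-\Omega(1)}$.

**Corollary 4 (Number of Random Columns).** Under Assumptions 1–2, let $d\to\infty$ and $q=o(p)$. With at most $(1-\varepsilon)n/d^2$ columns, every rule has expected error at least $(1-o(1))\mathcal B_{\rm unif}$. This includes GGCS when $sT\le(1-\varepsilon)n/d^2$. With at least $(1+\varepsilon)n/d^2$ columns and $T\to\infty$, some rule has expected error $o(\mathcal B_{\rm unif})$.

Even the whole graph need not give proportional counts. Note that $T\mathcal B(S)=|m_1-Tn_1/n|$.

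**Corollary 5 (Required Cluster Separation).** In the model of Section 2.1, let $\rho=1$, $T=\lfloor n^\tau\rfloor$, $d=(\log n)^a$ and $p/q=(\log n)^g$, with fixed $0<\tau<1/2$, $0<a<1$ and $g>0$. Put $g_*=\tau(1-a)/(1-\tau)$.

- If $g>g_*$, some rule has $T\mathcal B(S)=O_{\mathbb P}(1)$.
- If $g<g_*$, fix any $\delta>0$. Every rule has $T\mathcal B(S)\ge T^{(1-g/g_*)/2-\delta}$ with high probability, and some rule has $T\mathcal B(S)\le T^{(1-g/g_*)/2+\delta}$ with high probability.

For small $g$, every algorithm therefore misses the cluster shares by nearly $\sqrt T$ nodes, although $d\to\infty$ and $q=o(p)$. This does not contradict the calculation of expected scores by Shen and Cloninger. It limits what can follow for the set actually selected.

## 6. Conclusion and Future Work

In the sparse assortative two-cluster model, with $p/q$ bounded away from one and $1\ll T\ll n$, the best balance error relative to uniform sampling jumps from one to zero at $\Lambda=1$. We have not treated the window $\Lambda=1+o(1)$, polynomial degrees, unequal clusters, or more than two clusters. The last case needs a substitute for Lemma 1. It would also be useful to reach the threshold for $\rho<1$ with the time and memory of GGCS.

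## References

- S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.
- T. T. Cai, T. Liang, A. Rakhlin. Inference via message passing on partially labeled stochastic block models. arXiv:1603.06923, 2016.
- J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields*, 2007.
- A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.
- M. Denuit, J. Dhaene, C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.*, 2001.
- J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 2023. arXiv:2107.09243.
- M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.*, 1967.
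- L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
- C. M. Fortuin, P. W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 1971.
- J.-T. Hsieh, T. McKenzie, S. Mohanty, P. Paredes. Explicit two-sided unique-neighbor expanders. *STOC*, 2024.
- N. Kahale. Eigenvalues and expansion of regular graphs. *J. ACM*, 1995.
- H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.
- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
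- E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- Z. Shen, A. Cloninger. Scalable graph coreset selection via greedy sampling. arXiv:2607.27602, 2026.

## Appendix A. Model Assumptions

**Assumption 1 (Model and Access).** The graph, the column set $\mathcal C$ and the rule are as in Section 2.1. The parameters $p,q,\rho,T$ may depend on $n$.

**Assumption 2 (Small Coreset, Sparse Graph).** We have $N=n/T\to\infty$ and $1\le d\le(\log N)^A$ for a constant $A$.

We treat $\mathcal C$ as fixed and $n$ as large. "With high probability" (whp) means with probability $1-o(1)$. The positive constants $c,C$ do not depend on $n$ and may change between lines. We write $B(v,r)$ for the ball of radius $r$ in $H$, and define $\beta,\kappa,t$ by
$$e^{2\beta}=\frac{p(1-q)}{q(1-p)},\qquad e^{4\kappa}=\frac{1-q}{1-p},\qquad t=\tanh\beta=\frac{p-q}{p+q-2pq}.$$
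Thus $0<\kappa\le d/n$ and $\theta\le t\le\theta(1+O(d/n))$. All ferromagnets below use this $\beta$.

## Appendix B. Deferred Proofs and Supporting Lemmas

### B.1 The Posterior

Let $p_{uv}\in\{p,q\}$ be the probability of the edge $uv$ given the labels. As functions of the labels, $p_{uv}/(1-p_{uv})\propto e^{\beta\sigma_u\sigma_v}$ and $1-p_{uv}\propto e^{-2\kappa\sigma_u\sigma_v}$. The observed pairs are those that meet $\mathcal C$. Hence the law of $\sigma$ given $H$ is proportional to
$$\exp\Big(\beta\sum_{uv\in E(H)}\sigma_u\sigma_v-\kappa M_V^2+\kappa M_{V\setminus\mathcal C}^2\Big).$$
We remove the last term by the Hubbard–Stratonovich device. Reveal $Y=2\kappa M_{V\setminus\mathcal C}+\sqrt{2\kappa}\,G$, where $G$ is an independent standard Gaussian. Let $\mathcal F$ be generated by $H$, $Y$ and the randomness of the rule. Then $S$ is $\mathcal F$-measurable, and
$$\mathbb P(\sigma\mid\mathcal F)\propto\exp\Big(\beta\sum_{uv\in E(H)}\sigma_u\sigma_v+YM_{V\setminus\mathcal C}-\kappa M_V^2\Big).\tag{2}$$

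**Lemma 6 (Removing the Absent Edges).** Let $U\subseteq V$ be $\mathcal F$-measurable, and let $\nu$ be the law of $\sigma$ given $\mathcal F$ and $\sigma_{V\setminus U}$. There is a ferromagnet $\mu$ on $H$, pinned to the given labels outside $U$, whose fields on $U$ are $Y\mathbf 1[v\notin\mathcal C]+h$ with $|h|\le2d$, such that
$$\nu\ge\psi\mu,\qquad \mathbb E_\mu(1-\psi)\le\zeta:=\kappa\operatorname{Var}_\mu(M_U)$$
for some function $0\le\psi\le1$. In particular, $\|\nu-\mu\|_{\rm TV}\le\zeta$.

*Proof.* Let $\mu_a$ be this ferromagnet with $h=-2\kappa a$. By continuity, some $a\in[-n,n]$ satisfies $\mathbb E_{\mu_a}M_V=a$. Put $\mu=\mu_a$ and $\psi=e^{-\kappa(M_V-a)^2}$. By (2), $\nu=\psi\mu/\mathbb E_\mu\psi\ge\psi\mu$. Finally, $1-\psi\le\kappa(M_V-a)^2$. ∎

The next proof begins with the convex-order comparison of Denuit et al. (2001).

**Lemma 7 (Ferromagnets Do Not Cancel).** For a ferromagnet $\mu$ and a set $S$ of $T$ nodes,
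$$\mathbb E_\mu|M_S|\ge\frac{u_T}T\sum_{v\in S}\big(1-|\mathbb E_\mu\sigma_v|\big).$$

*Proof.* Fix $v\in S$ and put $X=M_S-\sigma_v$. Then
$$|X+\sigma_v|=\tfrac12\big(|X+1|+|X-1|\big)+\tfrac12\sigma_v\big(|X+1|-|X-1|\big).$$
The last bracket increases with $X$. By Lemma 1(1), replacing $\sigma_v$ with an independent copy cannot increase the expectation. Condition on that copy and repeat. We may thus assume that the spins are independent.

Each spin is now a uniform sign with probability $1-|\mathbb E_\mu\sigma_v|$, and a constant otherwise. Condition on which spins are uniform, and suppose there are $j$ of them. By symmetry and convexity, the expectation of $|M_S|$ is at least $u_j$. Given the sum of $T$ uniform signs, the first $j$ of them have expected sum $j/T$ times the total. Jensen's inequality gives $u_j\ge ju_T/T$. Average over $j$. ∎

### B.2 Correlations in Small Subgraphs

Given $R$ and $\Gamma$, call $U\subseteq V$ *tame* if the zero-field correlation matrix $\Sigma$ of $H[U]$ satisfies
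$$\|\Sigma\|_2\le\Gamma,\qquad \sum_{w:\ \operatorname{dist}_{H[U]}(v,w)\ge R}\Sigma(v,w)^2\le(\Gamma\log N)^{-2}\quad\text{for all }v\in U.$$

**Lemma 8 (Unions of Balls Are Tame).** Let $\Lambda\le1-\varepsilon$. There are deterministic $R\ge1$ and $\Gamma=(\log N)^{O(1)}$, and a set of *bad* nodes determined by $H$, such that whp:

1. At most $T/N$ nodes are bad.
2. Every other node $v$ has $|B(v,R)|\le N^{1/3}$.
3. Every union of at most $T$ balls $B(v,R)$ with non-bad centers is tame.

The main point is that paths confined to a small set multiply at only the square root of the usual rate. For near-Ramanujan graphs, this phenomenon is due to Kahale (1995) and Hsieh et al. (2024). We derive the version for $H$ from sparsity.

*Proof.* Put $\varepsilon_1=\varepsilon/10$ and
$$z=\min\Big\{1,\ (1+\varepsilon_1)\max\Big(t^2,\frac1{10d}\Big)\Big\},\qquad Z_v=\sum_wz^{\operatorname{dist}_H(v,w)},$$
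where the sum runs over the component of $v$.

**Step 1: Growth of balls.** Condition on labels with $|M_{\mathcal C}|,|M_{V\setminus\mathcal C}|\le n^{2/3}$, an event that holds whp. Breadth-first search from $v$ embeds in a branching process with types in $V$. A particle of type $u$ has a child of type $w$ with probability $p_{uw}$, independently over observed pairs $uw$. The expected number of children in $\mathcal C$ is at most $d(\rho+n^{-1/3})$. The expected number outside $\mathcal C$ is at most $d(1-\rho+n^{-1/3})$, and is zero if $u\notin\mathcal C$.

Let $x$ and $y$ be these two bounds multiplied by $(1+\varepsilon_1)z$. Then
$$x+xy\le\max\{(1+\varepsilon_1)^4\Lambda,\ 1/4\}+o(1)\le1-\varepsilon/2 .$$
Let $Z$ be the sum of $z^{\rm depth}$ over the particles up to a given depth, and put $a=\varepsilon\varepsilon_1/(2+2y)\ge c/d$. Let $f_1$ and $f_0$ be the maxima of $\log\mathbb Ee^{aZ}$ over roots inside and outside $\mathcal C$, respectively.

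We have $e^{zr}-1\le z(e^r-1)$ for $r\ge0$, and $e^f-1\le(1+\varepsilon_1)f$ for $0\le f\le\varepsilon_1$. So, while $f_0,f_1\le\varepsilon_1$, the values at the next depth satisfy
$$f_1'\le a+xf_1+yf_0,\qquad f_0'\le a+xf_1 .$$
By induction, $f_1\le\varepsilon_1$ and $f_0\le a+x\varepsilon_1\le\varepsilon_1$ at every depth. Therefore $\mathbb Ee^{cZ_v/d}\le2$.

Call $v$ *heavy* if $Z_v>\Gamma_0:=d(\log N)^2$. Then $\mathbb E[Z_v;\,v\text{ heavy}]=N^{-\omega(1)}$. Take $R=\lceil\Gamma_0\rceil$ if $z=1$, and $R=\lfloor\frac12\sqrt{\log N}\rfloor$ otherwise. In both cases $z^{-R}=N^{o(1)}$.

Call a node bad if it is within distance $R$ of a heavy node. Since $|B(v,i)|\le z^{-i}Z_v$, the expected number of bad nodes is $nN^{-\omega(1)}$. Claims 1 and 2 follow. A union $U$ as in claim 3 contains no heavy node, and $|U|\le nN^{-2/3}$.

If $z=1$, the components of $H[U]$ have at most $\Gamma_0$ nodes. Then $U$ is tame with $\Gamma=\Gamma_0$. From now on let $z<1$, so that $t^2\le z/(1+\varepsilon_1)$.

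**Step 2: Sparsity.** Put $\eta_0=(\log N)^{-1/2}$. For $j\le n/\sqrt N$, the probability that some $j$ nodes span more than $(1+\eta_0)j$ edges is at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{ejd}n\Big)^{(1+\eta_0)j}\le\Big(e^3d^2e^{-\frac12\sqrt{\log N}}\Big)^j .$$
These bounds sum to $o(1)$. Assume that no such set exists.

**Step 3: Counting paths.** Any $i$ edges of $H[U]$ touch at least $i/(1+\eta_0)$ nodes. By the fractional form of Hall's theorem, each edge can send mass $1/(1+\eta_0)$ to its ends so that no node receives more than one. The bipartite matching polytope is integral. Hence there is a random matching of edges to incident nodes that leaves each edge unmatched with probability at most $\eta_0$.

Orient each matched edge away from its node, and let $F$ be the adjacency matrix of the resulting digraph. All out-degrees are at most one. So $F^i$ has row sums at most $1$ and column sums at most $\max_{w\in U}|B(w,i)|\le\Gamma_0z^{-i}$. This gives $\|F^i\|_2\le(\Gamma_0z^{-i})^{1/2}$.

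A path of length $\ell\le R$ has all its edges matched with probability at least $1-R\eta_0\ge1/2$. It then consists of forward edges followed by backward edges, since no node has two outgoing edges. Thus the path matrices of $H[U]$ satisfy, entrywise,
$$P_\ell\le2\,\mathbb E\sum_{i=0}^\ell F^i(F^\top)^{\ell-i}.$$
With $\alpha=(1+\varepsilon_1)^{-1/4}$, we obtain
$$t^\ell\|P_\ell\|_2\le2(\ell+1)\Gamma_0\alpha^{2\ell}\qquad(\ell\le R).$$
The right side is at most $C\Gamma_0\alpha^\ell$. At $\ell=R$ it is at most $\alpha^R$, because $\alpha^R$ is smaller than every negative power of $\log N$. Since $P_{\ell+R}\le P_\ell P_R$ entrywise, $t^\ell\|P_\ell\|_2\le C\Gamma_0\alpha^\ell$ for all $\ell$.

Put $\Gamma=C\Gamma_0/(1-\alpha)$. Lemma 1(3) gives $\|\Sigma\|_2\le\Gamma$. Only paths of length at least $R$ contribute at distance at least $R$. So that part of any row of $\Sigma$ has Euclidean norm at most $\Gamma\alpha^R\le(\Gamma\log N)^{-1}$. ∎

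### B.3 Distant Labels Are Uninformative

Revealing the labels outside a ball is the method of Mossel et al. (2015). We need a failure probability much smaller than $T/n$, since the rule could otherwise select the exceptional nodes. For this we use the coupling approach to concentration of Chazottes et al. (2007).

**Lemma 9 (Tail Bound for Local Reconstruction).** Let $R,\Gamma$ be as in Lemma 8. Put $\delta=(\log N)^{-1/4}$ and $\pi_v=\mathbb E[\sigma_v\mid\mathcal F,\sigma_{V\setminus B(v,R-1)}]$. Uniformly in $v$,
$$\mathbb P\big(|B(v,R)|\le N^{1/3},\ B(v,R)\text{ tame},\ |\pi_v|>2\delta\big)=N^{-\omega(1)}.$$

*Proof.* Write $B=B(v,R)$, $B^\circ=B(v,R-1)$ and $\partial=B\setminus B^\circ$. Suppose that $B$ is tame and $|B|\le N^{1/3}$. Let $\mu_0$ be the zero-field ferromagnet on $H[B]$, and put $g(\sigma_\partial)=\mathbb E_{\mu_0}[\sigma_v\mid\sigma_\partial]$.

**Step 1: Replace $\pi_v$ by $g$.** Outside an event of probability at most $e^{-n^{0.1}}$, we have $|M_V|\le n^{0.6}$ and $|Y|\le n^{-0.39}$. The last two terms in the exponent of (2) then vary by at most $n^{-0.05}$ as $\sigma_{B^\circ}$ varies. Hence $|\pi_v-g|\le\delta$.

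**Step 2: Replace the law of $\sigma_B$ by $\mu_0$.** Condition on $B$ and $H[B]$ only. This prescribes the observed pairs inside $B$ and forbids observed edges from $B^\circ$ to $V\setminus B$. The pairs inside $B$ contribute a factor proportional to $\mu_0(\sigma_B)e^{O(\kappa|B|^2)}$ to the likelihood.

After averaging over its label, each $w\notin B$ contributes $1-j_wd/n+O(|B|^2d^2/n^2)$. Here $j_w$ counts the observed pairs between $w$ and $B^\circ$, and does not depend on the labels. So the conditional law of $\sigma_B$ has density $e^{O(|B|^2d^2/n)}\le2$ relative to $\mu_0$.

**Step 3: Concentration under $\mu_0$.** By symmetry, $\mathbb E_{\mu_0}g=0$. Put $b_w=\Sigma(v,w)\mathbf 1[w\in\partial]$. By Lemma 1(1)–(2), flipping $\sigma_w$ changes $g$ by at most $2b_w$.

Reveal the spins of $\partial$ one at a time. When $w$ is revealed, couple the two possible conditional laws monotonically. By Lemma 1(2), they disagree at $w'$ with probability at most $\Sigma(w,w')$. The corresponding martingale increment of $g$ therefore lies in an interval of length $2(\Sigma b)_w$. Tameness gives $\|\Sigma b\|_2\le1/\log N$. By the Azuma–Hoeffding inequality,
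$$\mu_0(|g|>\delta)\le2\exp\big(-\tfrac12\delta^2(\log N)^2\big)=N^{-\omega(1)}.\qquad∎$$

### B.4 Proof of Theorem 2(a)

Let $\mathcal E\in\mathcal F$ be the event of Lemma 8. On $\mathcal E$, let $S'$ be the set of non-bad nodes in $S$, and put $U=\bigcup_{v\in S'}B(v,R)$. Take $\nu,\mu,\psi,\zeta$ from Lemma 6.

The restriction of $\mu$ to $U$ is a ferromagnet on $H[U]$, and $U$ is tame. Lemma 1(2) gives
$$\operatorname{Var}_\mu(M_S)\le\Gamma T,\qquad \zeta\le\kappa\Gamma|U|\le d\,\Gamma N^{-2/3}.$$
In particular, $\zeta\Gamma=o(1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu|M_S|\ge\mathbb E_\mu|M_S|-\sqrt{\zeta\,\mathbb E_\mu M_S^2}\ge(1-\sqrt\zeta)\,\mathbb E_\mu|M_S|-\sqrt{\zeta\Gamma T}.$$
Apply Lemma 7, using $|\mathbb E_\mu\sigma_v|\le|\mathbb E_\nu\sigma_v|+2\zeta$ and $|S'|\ge T-T/N$. Uniformly on $\mathcal E$,
$$\mathbb E_\nu|M_S|\ge u_T\Big(1-o(1)-\frac1T\sum_{v\in S'}|\mathbb E_\nu\sigma_v|\Big).\tag{3}$$

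For $v\in S'$, we have $B(v,R-1)\subseteq U$, so $\mathbb E_\nu\sigma_v=\mathbb E_\nu\pi_v$. The ball $B(v,R)$ is tame and has at most $N^{1/3}$ nodes. By Jensen's inequality and Lemma 9, summed over all $n$ nodes,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{v\in S'}|\mathbb E_\nu\sigma_v|\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{v\in S'}|\pi_v|\Big]\le2\delta T+nN^{-\omega(1)}=o(T).$$
Taking expectations in (3) gives $\mathbb E|M_S|\ge(1-o(1))u_T$. Since $\mathbb E|\bar\sigma_V|=o(T^{-1/2})$, the claim follows from (1). ∎

### B.5 Proof of Theorem 3(a)

We may take $\mathcal C=V$. Put $x=(\log N)/d\to\infty$. Then $k_*/d=x/\log x\to\infty$ and $k_*\log x=\log N$. Also $q/p\le1-\varepsilon$, so $\gamma\le e^{-\varepsilon k_*}\to0$.

Let $k=\lceil(1+\eta/2)k_*\rceil$. Each degree has law $\operatorname{Bin}(n-1,d/n)$. The expected number of nodes of degree above $k$ is therefore at most
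$$n(ed/k)^k=nN^{-1-\eta/2+o(1)}=o(T).$$
Thus, whp, $S$ contains an independent set $I$ of at least $T/(2k+2)$ nodes, each of degree at most $k$. Choose $I$ as a function of $H$ and $S$, and apply Lemma 6 with $U=I$.

Under $\mu$, the spins in $I$ are independent. Including the effect of its pinned neighbors, each has a field of size at most $\beta k+2d$. Each therefore has variance at least $e^{-2\beta k-4d}$. Since $d+\log k=o(k_*)$,
$$\operatorname{Var}_\mu(M_I)\ge T\gamma^{1+\eta/2+o(1)},\qquad \|\nu-\mu\|_{\rm TV}\le\kappa T=o(1).$$

Given the labels outside $I$, the difference $\bar\sigma_S-\bar\sigma_V$ equals $(1/T-1/n)M_I$ plus a constant. The event $\mathcal B(S)<\sqrt{\gamma^{1+\eta}/T}$ thus confines $M_I$ to an interval of length at most $8\sqrt{T\gamma^{1+\eta}}$. By the Berry–Esseen theorem and $T\gamma^{1+\eta}\ge1$, its $\mu$-probability is at most
$$C\,\frac{\sqrt{T\gamma^{1+\eta}}+1}{\sqrt{\operatorname{Var}_\mu(M_I)}}\le\gamma^{\eta/4-o(1)}=o(1).\qquad∎$$

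### B.6 Two Lemmas for the Voting Rule

Assume $\Lambda\ge1+\varepsilon$ and $\theta\ge\varepsilon$. Then $\rho\ge1/(2d^2)$, because $\Lambda\le2\rho d^2$. In Step 1 of the rule, choose $\iota\in(0,1/3)$ with $(1-3\iota)^2(1+\varepsilon)\ge1+\varepsilon/2$. For disjoint sets $W_\pm$ of equal size, define their *overlap* and *offset* by
$$\phi=\tfrac12(\bar\sigma_{W_+}-\bar\sigma_{W_-}),\qquad \xi=\tfrac12(\bar\sigma_{W_+}+\bar\sigma_{W_-}).$$

The next proof uses the second-moment argument of Kesten and Stigum (1966), started from a few known labels as in Cai et al. (2016). We guess those labels and test the guesses on $V_1$.

**Lemma 10 (A Correlated Bisection).** From $H[V_0\cup V_1]$, one can compute a bisection of $\mathcal C_0$ that has $|\phi|\ge c$ whp, where $c>0$ depends only on $\varepsilon$.

*Proof.* **Step 1: A tree calculation.** Put $x=\lambda|\mathcal C_0|/n$ and $y=\lambda|V_0\setminus\mathcal C|/n$. Then $\Lambda_0:=x+xy\ge1+\varepsilon/3$.

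Consider a tree with *read* and *unread* nodes, whose root is read and has a uniform label. Every node has $\operatorname{Poi}(x/\theta^2)$ read children. Read nodes also have $\operatorname{Poi}(y/\theta^2)$ unread children. A child has its parent's label with probability $(1+\theta)/2$. Each read node is a *seed* independently with a small constant probability $\delta$.

Let $X_\ell$ be the sum of $\delta^{-1}\theta^{\operatorname{depth}(w)}\sigma_w$ over the seeds $w$ with exactly $\ell$ read strict ancestors. The compound Poisson formulas give $\mathbb E[X_\ell\mid\sigma_{\rm root}]=\Lambda_0^\ell\sigma_{\rm root}$ and
$$\mathbb EX_{\ell+1}^2=\Lambda_0^{2\ell+2}+x\,\mathbb EX_\ell^2+y\big(x\,\mathbb EX_\ell^2+x^2\Lambda_0^{2\ell}\big).$$
Put $r_\ell=\mathbb EX_\ell^2/\Lambda_0^{2\ell}$. Since $x^2y\le\Lambda_0^2/4$, we have $r_{\ell+1}\le5/4+r_\ell/\Lambda_0$, with $r_0=1/\delta$. Hence $r_\ell\le r_*$ for some constant $\ell=\ell(\delta,\varepsilon)$, where $r_*$ depends only on $\varepsilon$.

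Clip $X_\ell/(r_*\Lambda_0^\ell)$ to $[-1,1]$ and output a random sign with that mean. Clipping changes a number $u$ by at most $u^2/4$. So the output has mean zero and correlation at least $3/(4r_*)$ with the root label.

**Step 2: A list of bisections.** Mark seeds in $\mathcal C_0$ with probability $\delta$. For each labeling of the seeds, run this estimator on the depth-$2\ell$ neighborhood in $H[V_0]$ of every node of $\mathcal C_0$. Output $+1$ if the neighborhood is not a tree. Then change as few signs as possible to get a bisection. Whp the list has at most $2^{2\delta\rho n}$ members.

The labeled neighborhoods of two fixed nodes couple whp with two independent copies of the tree. Indeed, whp they have $n^{o(1)}$ nodes, and each exploration step costs at most $n^{-1/3+o(1)}$ in total variation. By Chebyshev's inequality, the true seed labeling whp produces signs with average $o(1)$ and empirical correlation at least $1/(2r_*)$ with $\sigma$. So some bisection in the list has overlap at least $c_1=1/(3r_*)$. This constant does not depend on $\delta$.

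**Step 3: Testing the list.** Condition on the list and on $\sigma_{V_0}$, with $\bar\sigma_{\mathcal C_0}=o(1)$. For each $v\in V_1$ with at least two neighbors in $\mathcal C_0$, choose two of them, $w$ and $w'$, at random. A node supplies a pair with probability at least $c\min(1,\rho^2d^2)\ge c\rho/2$. Whp we obtain at least $c\rho n$ independent, identically distributed pairs.

Replacing the edge indicators at $v$ by Poisson variables costs $O(d^2/n)=o(\rho)$ in total variation. In the Poisson model, given $\sigma_v$ and the degree, the neighbors are independent with law proportional to $1+\theta\sigma_v\sigma_w$. So, uniformly over bisections with sign vector $\chi$,
$$\mathbb E[\chi_w\chi_{w'}]=\theta^2\phi(\chi)^2+o(1).$$
Choose $\delta$ small. By Hoeffding's inequality and a union bound over the list, whp every empirical mean is within $\varepsilon^2c_1^2/4$ of $\theta^2\phi(\chi)^2$. The bisection with the largest empirical mean then has $\phi^2\ge c_1^2/2$. ∎

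**Lemma 11 (Unanimous Votes).** Condition on the labels and edges within $V\setminus V_3$, and on sets $W_\pm\subseteq\mathcal C\setminus V_3$ of size $m$ computed without using $V_3$. Put
$$r=\frac{1-t|\phi|}{1+t|\phi|},\qquad \Delta=k^22^k\Big(d|\xi|+\frac1m\Big),\qquad \Pi=\big((1-p)(1-q)\big)^m\frac{(m\bar o)^k}{k!},$$
where $\bar o=\frac12\big(\frac p{1-p}+\frac q{1-q}\big)\ge d/n$. Then, with an absolute constant $C$,
$$\mathbb E\big[|\bar\sigma_S|;\text{ no fallback}\big]\le C\big(\sqrt{r^k/T}+1/T+\Delta\big).$$
If $\Delta\to0$ and $N\Pi\to\infty$, the rule falls back with probability $o(1)$.

*Proof.* We may assume that $\Delta$ is below a small absolute constant, since otherwise the bound is trivial. Fix $v\in V_3$ with label $s$. It has no neighbor in $W_+\cup W_-$ with probability $((1-p)(1-q))^me^{-4\kappa ms\xi}$. The odds of an edge to $w$ are $\bar o(1+ts\sigma_w)$.

Sum the products of these odds over the $k$-subsets of $W_\pm$. At most $k^2m^{k-1}$ ordered $k$-tuples repeat a node, and $\bar\sigma_{W_\pm}=\pm\phi+\xi$. Hence
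$$\mathbb P(v\text{ is a }\pm\text{candidate}\mid\sigma_v=s)=\Pi\big[(1\pm ts\phi)^k+O(\Delta)\big].$$
Each kind of candidate thus has probability at least $\Pi/2$, independently over $v\in V_3$. As $|V_3|\Pi\ge cTN\Pi$, Chebyshev's inequality proves the claim about fallback.

Given which nodes are candidates of each kind, their labels are independent. Their means are $\pm b+O(\Delta)$, where
$$b=\frac{(1+t\phi)^k-(1-t\phi)^k}{(1+t\phi)^k+(1-t\phi)^k},\qquad 1-b^2\le4r^k .$$
So $\bar\sigma_S$ has mean $O(1/T+\Delta)$ and variance $O((r^k+\Delta)/T)$. Finally, $\sqrt{\Delta/T}\le\Delta+1/T$. ∎

### B.7 Proofs of Theorems 2(b) and 3(b)

*Proof of Theorem 2(b).* Fix $k$. Replace the two sides from Lemma 10 by uniform subsets of size $m=\min(|\mathcal C_0|/2,\lfloor n/d\rfloor)\ge cn/d^2$. The new pair still has $|\phi|\ge c$ whp, so $r\le e^{-c}$ whp.

The original offset is $\bar\sigma_{\mathcal C_0}$, whichever bisection was found. The new offset therefore has $\mathbb E\xi^2=O(1/m)$. Hence
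$$\mathbb E\Delta=O_k(d^2/\sqrt n)=o(T^{-1/2}),\qquad N\Pi\ge c_kNd^{-k}\to\infty .$$
A fallback has probability $o(1)$ and conditional expected error at most $T^{-1/2}$. Since $T\to\infty$, Lemma 11 gives
$$\limsup_n\sqrt T\,\mathbb E\,\mathcal B(S)\le Ce^{-ck},$$
with $c,C$ independent of $k$. Let $k\to\infty$ sufficiently slowly. ∎

*Proof of Theorem 3(b).* **Step 1: Purify the reference sets.** Start from the bisection of Lemma 10. It has $|\phi|\ge c$ whp and $\xi=O_{\mathbb P}(n^{-1/2})$. Put $h=d|W_+|/n\asymp d$. For $v\in\mathcal C\cap V_2$, let $D_v$ be its number of neighbors in $W_+$ minus its number in $W_-$.

Given $\sigma_v$, these two counts are within total variation distance $O(d|\xi|+d^2/n)$ of independent Poisson variables with means $h(1\pm\theta\phi\sigma_v)$. The Poisson model is invariant under $(\sigma_v,D_v)\mapsto(-\sigma_v,-D_v)$. In it, the posterior odds of $\sigma_v=1$ are $\big(\frac{1+\theta\phi}{1-\theta\phi}\big)^{D_v}$.

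Let $j=\lceil J\log(p/q)\rceil=O(\sqrt h)$, for a large constant $J$. For one value of $\sigma_v$, the Poisson version of $D_v$ stochastically dominates the difference of two independent $\operatorname{Poi}(h)$ variables. Hence $\mathbb P(D_v\ge j)$ and $\mathbb P(D_v\le-j)$ are bounded below by a positive constant.

Let $W'_\pm$ be the first $m=\lfloor c'n\rfloor$ nodes of $\mathcal C\cap V_2$ with $\pm D_v\ge j$. For a small constant $c'$, these sets exist whp; otherwise fall back. Their average labels are $\pm\phi_1+O_{\mathbb P}(d/\sqrt n)$, where $\phi_1=\mathbb E[\sigma_v\mid D_v\ge j]$ in the Poisson model. The posterior odds give
$$1-|\phi_1|\le2e^{-2\theta|\phi|j}\le2(q/p)^{cJ},$$
with $c$ independent of $J$. So the new pair has offset $O_{\mathbb P}(d/\sqrt n)$ and overlap $\phi'=\phi_1+O_{\mathbb P}(d/\sqrt n)$.

We have $\frac{1-t}{1+t}\le q/p\le1-\varepsilon$ and $q/p=n^{-o(1)}$. For large $J$, the new pair therefore satisfies whp
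$$r\le q/p+2(1-|\phi'|)\le(q/p)^{1-\eta/2}.$$

**Step 2: Vote.** Apply Lemma 11 to $W'_\pm$ with $k=\lceil(1-\eta/2)k_*\rceil=o(\log N)$. Then $r^k\le\gamma^{1-\eta}$ whp, and $\Delta=O_{\mathbb P}(N^\eta/\sqrt n)$. Moreover,
$$\Pi\ge e^{-Cd}(cd/k)^k=N^{-1+\eta/2+o(1)},$$
so whp there is no fallback. Markov's inequality and $\bar\sigma_V=O_{\mathbb P}(n^{-1/2})$ complete the proof. ∎

### B.8 Proofs of Corollaries 4 and 5

For Corollary 4, we have $\theta\to1$. Hence $\Lambda=\rho d^2+o(1)$ whenever $\rho=O(d^{-2})$. Apply Theorem 2 with $\varepsilon/2$, discarding surplus columns for the upper bound.

For Corollary 5, we have $k_*\sim\frac{(1-\tau)\log n}{(1-a)\log\log n}$, so $\gamma=T^{-g/g_*+o(1)}$. The hypotheses of Theorem 3(b) hold. Since $\tau<1/2$, we also have $TN^\eta/\sqrt n\to0$ for small $\eta$. If $g<g_*$, then $T\gamma^{1+\eta}\ge1$ for small $\eta$, so Theorem 3(a) applies too. Both claims follow by taking $\eta$ sufficiently small. ∎
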